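# Fault-Tolerant Control under Inseparable Faults: Critical Drift Rates and Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a multiplicative fault can drift before no feedback keeps a plant stable. The plant is linear, discrete-time, single-input and minimal, and its input reaches a sensor in one sample. An additive fault with a known bound and a scalar multiplicative fault with an unknown bound both enter with the input. The second fault multiplies a regressor that is linear in the measured signals. Let $\mathcal M$ be the Mahler measure of the numerator from the input to this regressor.

For actuator faults, where the effectiveness may approach zero, a relative drift $\delta<1$ per sample can be tolerated if and only if $\delta\mathcal M<1$, whatever the zeros of the plant. For process faults with minimum-phase measurements, the critical absolute drift for mean-square stability is $1/\mathcal M$ when the delays and unstable zeros of the regressor channel number at least two. When that channel is strictly minimum phase with unit delay, the critical drift is $1.3211\ldots/\mathcal M$, and it is approached by deliberately biasing the fault estimate. The constant is $\exp W(1/\mathrm e)$, where $W$ is the Lambert function. Our controllers use output feedback and probing, which is randomized for process faults. The impossibility results cover all causal controllers.

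## 1. Introduction

Faults are estimated largely so that a controller can compensate for them [2]. This is hardest when an additive fault $f_{\rm a}$ and a multiplicative fault $f_{\rm m}$ act through one channel. A linear residual then reveals only the aggregate $f_{\rm a}+ef_{\rm m}$, where $e$ is a known regressor. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani [1] call such faults *dynamically inseparable*. They separate them by regression and bound the error in terms of the variation of the faults and the excitation of $e$. Input design for multiplicative faults is studied in [3]. The first open direction in [1] is to close the loop with rigorous guarantees. Such guarantees have to confront two facts: regulation removes excitation, and the fault keeps moving while it is being compensated.

Adaptive control guarantees stability when parameters drift sufficiently slowly [4–6], but it does not identify the largest admissible rate. Exact limits of feedback are known for unknown time-invariant nonlinearities [7, 8] and for Markov jump parameters [9]. The optimal peak is known for a scalar plant with a constant unknown pole [10].

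The closest results concern a memoryless uncertain input gain. Elia and Mitter [11] and Fu and Xie [12] show that the largest sector allowing quadratic stabilization by state feedback is the reciprocal of the product of the unstable pole moduli. The same product governs mean-square stabilization over fading channels [13]. Ranade and Sahai [14] find the limit over all controllers for scalar plants with independent gains. These results do not treat a parameter that is both bounded and rate-limited. Moreover, a limit for linear feedback need not hold for nonlinear feedback [15].

**Problem statement.** *Consider a linear plant with bounded, dynamically inseparable faults $f_{\rm a}$ and $f_{\rm m}$. Find the supremum of the drift rates of $f_{\rm m}$ for which some causal output-feedback controller keeps the state bounded in mean square. Find also the exponents $\lambda$ for which a controller can guarantee*
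$$
\big(\mathbb E\|X(k)\|^2\big)^{1/2}\le \mathcal C\big(\lambda^k\|X(0)\|+\bar w\big), \tag{1}
$$
*where $\bar w$ bounds the noise and the additive fault, and $\mathcal C$ does not depend on the size of $f_{\rm m}$.*

**Our contributions.** We treat minimal single-input plants whose input reaches a sensor in one sample. The faults enter with the input, the regressor is linear, and $\bar w$ is known.

(i) For actuator faults we give a necessary and sufficient condition on the relative drift (Theorem 3.3). Noise, the additive fault and non-minimum-phase zeros do not affect it. The effectiveness may approach zero here. Proposition 3.4 limits what can be gained by excluding this.

(ii) For process faults with minimum-phase measurements we find the critical drift, apart from one non-generic class of plants (Theorem 3.5). The answer is a dichotomy. Boundedness of the fault is of no help when the regressor channel has at least two delays or unstable zeros in total. It raises the limit by the universal factor $1.3211\ldots$ when that channel is strictly minimum phase with unit delay.

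(iii) We find the best exponent in (1), for actuator faults in general and for process faults when the measurements have no invariant zeros (Theorem 3.6).

To our knowledge these critical rates are new. The dichotomy appears to be new as well, and so does the constant, even for the plant $y(k+1)=f_{\rm m}(k)y(k)+u(k)$.

Section 2 describes the model and the difficulties. Section 3 presents the controllers and the theorems, and Section 4 proves them. Section 5 evaluates the limits on examples.

**Notation.** The Euclidean norm is $\|\cdot\|$, the forward shift is $\mathfrak q$, and $X^+=\mathfrak q[X]$. Euler's number is $\mathrm e$, while $e$ is the regressor. A quantity is $O(\bar w)$ if its norm is at most $\bar w$ times a constant depending only on the plant and the design parameters. Expectations refer to the controller's own randomization.

## 2. Problem Description and Outline of the Approach

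### 2.1. Model description

We consider
$$
\begin{aligned}
X(k+1)&=AX(k)+B\big(u(k)+f_{\rm a}(k)+e(k)f_{\rm m}(k)\big)+d(k),\\
y(k)&=CX(k)+w(k),\qquad e(k)=E_yy(k)+b\,u(k),
\end{aligned}\tag{2}
$$
where $X\in\mathbb R^n$ and $u,e,f_{\rm a},f_{\rm m}$ are scalar. After rescaling $f_{\rm m}$ we may take $b\in\{0,1\}$. We speak of an *actuator fault* if $b=1$ and of a *process fault* if $b=0$. The steering faults of [1] correspond to $e=u$. Put $c=E_yC$ and $g=1+bf_{\rm m}$. For $b=1$, the signal $g$ is the effectiveness of the actuator.

**Assumption 2.1 (Plant).** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $CB\ne0$. If $b=0$, then in addition $c\ne0$ and all invariant zeros of $(A,B,C)$ lie in the open unit disc.

Invariant zeros are the points $z$ where $\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}$ loses column rank. There are none when $C=I$. For a sampled minimal plant, $CB\neq0$ holds except at isolated sampling periods. We fix a row $G$ with $GCB=1$.

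Let $\bar w>0$ and $\delta>0$, with $b\delta<1$. Deterministic signals $(f_{\rm a},f_{\rm m},d,w)$ are *admissible* if $|f_{\rm a}|,\|d\|,\|w\|\le\bar w$ at all times, $f_{\rm m}$ is bounded, and
$$
f_{\rm m}(-1)=0,\qquad f_{\rm m}(k)-f_{\rm m}(k-1)=s(k)\,g(k-1),\qquad |s(k)|\le\delta. \tag{3}
$$
Thus $\delta$ bounds the absolute drift of a process fault and the relative drift of an actuator's effectiveness. The additive fault may vary arbitrarily fast.

**Definition 2.2 (Tolerable rate).** The rate $\delta$ is *tolerable* if some causal, possibly randomized, output-feedback controller achieves $\sup_k\mathbb E\|X(k)\|^2<\infty$ for every $X(0)$ and all admissible signals. The controller knows the plant, $\delta$ and $\bar w$. The supremum of the tolerable rates is $\delta^\star$.

Our answers depend on the polynomial
$$
N(\mathfrak q)=\det(\mathfrak qI-A)\big(c(\mathfrak qI-A)^{-1}B+b\big)=\beta\prod_{i=1}^{n-m}(\mathfrak q-z_i),
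$$
where $m$ is the delay from $u$ to $e$. Define
$$
\mathcal M_\lambda=\lambda^{-n}|\beta|\prod_i\max\{\lambda,|z_i|\},\qquad \mathcal M=\mathcal M_1,\qquad \nu=m+\#\{i:|z_i|>1\}.
$$
The number $\mathcal M$ is the Mahler measure of $N$, and $\mathcal M_\lambda$ is continuous and nonincreasing in $\lambda>0$.

If $b=1$, then $m=0$ and $N$ is the characteristic polynomial of $A-Bc$. In particular, for $e=u$ the number $\mathcal M$ is the product of the moduli of the unstable poles. If $b=0$, then $m\ge1$ and $\beta=cA^{m-1}B$.

### 2.2. Existing tools and open challenges

Suppose that $X(k)$ and $f_{\rm m}(k-1)$ were known and that there were no noise. Cancelling $f_{\rm m}(k-1)e(k)$ would leave the memoryless uncertain gain $s(k)$. A sector-bound design as in [11, 12] would then succeed whenever $\delta\mathcal M<1$. Two difficulties separate this observation from our problem.

First, $f_{\rm m}(k-1)$ is not known. The additive fault hides it whenever $e$ is small. In addition, unstable invariant zeros prevent a stable linear filter from recovering the aggregated fault with a delay of one sample.

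Second, the increments of a bounded fault are not free. For a process fault their partial sums are bounded, so a fault that moves in one direction must eventually stop or return. A controller can exploit this, and an impossibility proof must exclude every way of doing so.

### 2.3. Outline of the approach

The controllers have three blocks. An observer reconstructs the state and a residual. An isolation block divides the residual by the regressor, while probing makes the regressor large compared with $f_{\rm a}$. A nominal feedback absorbs the drift that occurs during one sample.

To account for boundedness of a process fault, we weight a norm of the state by $\mathrm e^{\alpha f_{\rm m}}$. This is a parameter-dependent Lyapunov function in the sense of [16]. Contraction for one value of $\alpha$ suffices for stability. Conversely, we show that if the fault can force uniform expansion for every $\alpha$, then it can destabilize the plant while remaining in a bounded interval.

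## 3. Controller Design: Main Results

### 3.1. Nominal feedback

For a row $K$, put
$$
A_s=A+BK+sB(c+bK).
$$
This is the closed-loop matrix when the previous fault is cancelled exactly and the current increment is $s$. The first lemma is a version of the sector-bound design of [11, 12].

**Lemma 3.1 (Robust feedback).** *If $\delta\mathcal M_\lambda<1$, there are a row $K$, a norm $|\cdot|_*$ and a number $\lambda_0<\lambda$ such that $|A_sX|_*\le\lambda_0|X|_*$ for all $X$ and all $|s|\le\delta$.*

Let $\omega=W(1/\mathrm e)=0.2784\ldots$ be the solution of $\omega\mathrm e^{1+\omega}=1$, and set
$$
\kappa=\mathrm e^{\omega}=1.3211\ldots
$$

**Lemma 3.2 (Optimal bias).** *We have*
$$
\min_{\alpha,\chi\in\mathbb R}\ \max_{|s|\le\delta}\ \mathrm e^{\alpha s}|s-\chi|=\delta/\kappa,
$$
*and the minimum is attained at $\alpha=1/\delta$, $\chi=(1-\omega)\delta$.*

Both lemmas are proved in Section 4.1.

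### 3.2. Actuator faults: periodic restarts

The substitution $u=u'-E_yy$ replaces $A$ by $A-Bc$ and adds $O(\bar w)$ to the disturbance. It preserves $N$ and Assumption 2.1. We may therefore describe the controller for $e=u$.

The controller alternates $n$ *idle* samples, on which $u=0$, with $L$ *active* samples. At the end of an idle phase it reconstructs $\widehat X$ by least squares from the $n$ outputs of that phase. On an active sample it uses
$$
\begin{aligned}
\bar u(k)&=\begin{cases}K\widehat X(k),&|K\widehat X(k)|\ge\sigma,\\ \sigma,&\text{otherwise},\end{cases}
&u(k)&=\bar u(k)/\widehat g(k-1),\\
r(k)&=G\big(y(k+1)-CA\widehat X(k)\big),
&\widehat g(k)&=r(k)/u(k),\\
\widehat X(k+1)&=A\widehat X(k)+Br(k).
\end{aligned}\tag{4}
$$
The estimate starts at $\widehat g(-1)=1$ and is held on idle samples. The probing level $\sigma$ is a multiple of $\bar w$.

The observer in (4) may be unstable, but it runs for only $L$ samples at a time. Phases of this kind are familiar from act-and-wait control [17] and periodic adaptive control [18].

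**Theorem 3.3 (Critical rate: (I) actuator faults).** *Let $b=1$ and $0<\delta<1$, and let Assumption 2.1 hold. Then $\delta$ is tolerable if and only if*
$$
\delta\mathcal M<1 .
$$
*In that case the deterministic controller (4) succeeds for suitable $K,L,\sigma$. Otherwise every controller fails for some admissible signals with $0<g\le1$ and $d=w=0$.*

The proof is given in Section 4.4. The destabilizing fault drives $g$ arbitrarily close to zero. When $\nu\ge2$, forbidding this moves the threshold at most from $1/\mathcal M$ to $1/(\mathcal M-2)$.

**Proposition 3.4 (Effectiveness bounded below).** *In the setting of Theorem 3.3, let $\nu\ge2$, $\mathcal M>3$ and $1/(\mathcal M-2)\le\delta<1$. There is an $R$, depending only on the plant and $\delta$, such that every controller fails for some admissible fault with $|\log g|\le R$ and $f_{\rm a}=d=w=0$.*

### 3.3. Process faults: random probing and biased compensation

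When $b=0$ the controller cannot set $e(k)$ directly, and the fault may cancel a predictable probing signal. We therefore use independent random variables $\xi(k)$, uniform on $[-\sigma,\sigma]$. With $\Pi=I-BGC$, the controller is
$$
\begin{aligned}
u(k)&=K\widehat X(k)-\widehat f_{\rm m}(k-1)e(k)+\xi(k),\\
\widehat X(k+1)&=\Pi A\widehat X(k)+BGy(k+1)+H\big(y(k)-C\widehat X(k)\big),\\
r(k)&=G\big(y(k+1)-CA\widehat X(k)\big)-u(k),\\
\widehat f_{\rm m}(k)&=\begin{cases}\operatorname{sat}_k\big(r(k)/e(k)\big),&|e(k)|\ge\tau,\\ \widehat f_{\rm m}(k-1),&\text{otherwise}.\end{cases}
\end{aligned}\tag{5}
$$
Here $\widehat X(0)=0$ and $\widehat f_{\rm m}(-1)=0$. The map $\operatorname{sat}_k$ projects onto $[-(k+1)\delta,(k+1)\delta]$, an interval that contains $f_{\rm m}(k)$. Both $\tau$ and $\sigma$ are multiples of $\bar w$. The second line is a standard unknown-input observer [19].

**Theorem 3.5 (Critical rate: (II) process faults).** *Let $b=0$ and let Assumption 2.1 hold.*

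*(a) If $\nu\ge2$, then $\delta^\star=1/\mathcal M$.*

*(b) If $\nu=1$ and $N$ has no zero on the unit circle, then $\delta^\star=\kappa/\mathcal M$.*

*(c) In the remaining case, $1/\mathcal M\le\delta^\star\le\kappa/\mathcal M$.*

*In (a) and (b), every $\delta<\delta^\star$ is tolerated by a controller of the form (5). For every $\delta>\delta^\star$ there is an $R$, depending only on the plant and $\delta$, such that every controller fails for some admissible fault with $|f_{\rm m}|\le R$ and $f_{\rm a}=d=w=0$.*

The proof is given in Section 4.4. The impossibility statement remains true for controllers that know $R$, the exact state and all past faults.

In case (b) the gain is
$$
K=-\beta^{-1}cA-\chi c,\qquad \chi=(1-\omega)\delta. \tag{6}
$$
The first term is deadbeat control of the regressor. The second amounts to overestimating the fault by $0.7215\ldots\delta$ at every sample. The design uses the fact that the fault is bounded, but it needs no value for the bound.

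### 3.4. Performance bounds

**Theorem 3.6 (Best decay rate).** *Let Assumption 2.1 hold and let $0<\lambda<1$. If $b=0$, assume also that $(A,B,C)$ has no invariant zeros.*

*(a) If $\delta\mathcal M_\lambda<1$, a controller of the form (4) or (5) satisfies (1) for all initial states and admissible signals. The constant $\mathcal C$ depends only on the plant, $\delta$ and $\lambda$.*

*(b) If $\delta\mathcal M_\lambda>1$, no controller satisfies (1) with one constant for all initial states and admissible signals.*

The proof is given in Section 4.4.

*Remark 3.7 (Cost of the factor $\kappa$).* In case (b) of Theorem 3.5 with $1<\delta\mathcal M<\kappa$, our state bound grows exponentially with $\sup|f_{\rm m}|/\delta$. This is unavoidable. By the mean dynamics (13) below, one of the increments $\pm\delta$ multiplies $|c\,\mathbb EX|$ by at least $\delta\mathcal M$. A fault bounded by $R$ can make this choice $\lfloor R/\delta\rfloor$ times in a row.

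## 4. Technical Preliminaries and Proofs of Main Results

### 4.1. An energy identity and the nominal designs

Consider the auxiliary system
$$
X^+=AX+Bv,\qquad \eta=cX+bv. \tag{7}
$$
In controllable canonical coordinates there is a scalar signal $\zeta$ such that $\zeta(k)-v(k)$ is linear in $X(k)$ and
$$
X(k)=[\zeta(k-n),\dots,\zeta(k-1)]^\intercal,\qquad \eta(k)=N(\mathfrak q)[\zeta](k-n). \tag{8}
$$
The following identity is a form of classical spectral factorization.

**Lemma 4.1 (Energy identity).** *Suppose that $N$ has no zero of modulus $\lambda>0$. There are a quadratic form $V_\lambda\ge0$ and a row $K_\lambda$ such that $A+BK_\lambda$ has spectral radius less than $\lambda$ and*
$$
\lambda^{-2}V_\lambda(AX+Bv)-V_\lambda(X)=\mathcal M_\lambda^2(v-K_\lambda X)^2-(cX+bv)^2 . \tag{9}
$$
*If all zeros of $N$ have modulus greater than $\lambda$, then $V_\lambda$ is positive definite.*

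*Proof.* Dividing $A$ and $B$ by $\lambda$ turns $N(\mathfrak q)$ into $\lambda^{-n}N(\lambda\mathfrak q)$, whose Mahler measure is $\mathcal M_\lambda$. So let $\lambda=1$.

In $N$, replace each factor $\mathfrak q-z_i$ with $|z_i|>1$ by $\bar z_i\mathfrak q-1$, and multiply by $\pm\mathfrak q^m$. The result is a real polynomial $N^\circ$ of degree $n$ with leading coefficient $\mathcal M$. Its zeros lie in the open unit disc, and $|N^\circ|=|N|$ on the unit circle. By (8),
$$
\eta^\circ(k):=N^\circ(\mathfrak q)[\zeta](k-n)=\mathcal M\big(v(k)-K_1X(k)\big)
$$
for a row $K_1$, and $A+BK_1$ has characteristic polynomial $N^\circ/\mathcal M$.

For $\zeta\in\ell_2(\mathbb Z)$, Parseval's identity gives
$$
\sum_{j<k}\big(\eta^\circ(j)^2-\eta(j)^2\big)=\sum_{j\ge k}\big(\eta(j)^2-\eta^\circ(j)^2\big).
$$
The left side involves $\zeta(j)$ only for $j\le k-1$, and the right side only for $j\ge k-n$. Their common value is therefore a quadratic form $V_1(X(k))$, and it satisfies (9).

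Continuing the trajectory with $v=K_1X$ gives $V_1(X(k))=\sum_{j\ge k}\eta(j)^2\ge0$. If this sum vanishes, $(\zeta(j))_{j\ge k-n}$ is a decaying solution of $N(\mathfrak q)[\zeta]=0$. When all zeros of $N$ lie outside the closed disc, this forces $X(k)=0$. ∎

*Proof of Lemma 3.1.* Choose $0<\lambda_0<\lambda$, different from every $|z_i|$, with $\delta\mathcal M_{\lambda_0}<1$. Set
$$
K=\frac{K_{\lambda_0}+b\delta^2c}{1-b\delta^2},\qquad \bar\eta=(c+bK)X,\qquad v=KX+s\bar\eta .
$$
Then $A_sX=AX+Bv$, and
$$
v-K_{\lambda_0}X=(s+b\delta^2)\bar\eta,\qquad cX+bv=(1+bs)\bar\eta .
$$
For $|s|\le\delta$ we have $|s+b\delta^2|\le\delta(1+bs)$. Hence (9) gives
$$
\lambda_0^{-2}V_{\lambda_0}(A_sX)\le V_{\lambda_0}(X)-(\delta^{-2}-\mathcal M_{\lambda_0}^2)(v-K_{\lambda_0}X)^2 .
$$
Since $(A+BK_{\lambda_0})/\lambda_0$ is Schur stable, a sufficiently small multiple $V'$ of one of its strict quadratic Lyapunov functions satisfies
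$$
\lambda_0^{-2}V'(AX+Bv)\le V'(X)+(\delta^{-2}-\mathcal M_{\lambda_0}^2)(v-K_{\lambda_0}X)^2 .
$$
Add the two inequalities and take $|\cdot|_*=(V_{\lambda_0}+V')^{1/2}$. ∎

*Proof of Lemma 3.2.* By scaling, let $\delta=1$. The function $\mathrm e^s(1-\omega-s)$ has maximum $\mathrm e^{-\omega}$, attained at $s=-\omega$. Its minimum on $[-1,1]$ is $-\mathrm e\omega=-\mathrm e^{-\omega}$, attained at $s=1$. This proves the upper bound.

For the lower bound we may assume $\alpha\ge0$, by symmetry. Let $\mu$ be the inner maximum. For $s_1\in[-1,1)$,
$$
1-s_1\le|1-\chi|+|s_1-\chi|\le\mu\big(\mathrm e^{-\alpha}+\mathrm e^{-\alpha s_1}\big).
$$
If $\alpha\ge(1+\omega)/2$, take $s_1=1-(1+\omega)/\alpha$. Since $\mathrm e^{1+\omega}=1/\omega$, we obtain $\mu\ge\omega\mathrm e^\alpha/\alpha\ge\mathrm e\omega=1/\kappa$. Otherwise take $s_1=-1$, which gives $\mu\ge1/\cosh(0.64)>0.8>1/\kappa$. ∎

### 4.2. Closed-loop bounds

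**Lemma 4.2 (Actuator loop).** *If $b=1$, $\lambda<1$ and $\delta\mathcal M_\lambda<1$, then (4) can be tuned to satisfy (1).*

*Proof.* With $e=u$, the plant is $X^+=AX+Bgu+d'$, where $d'=O(\bar w)$ includes the additive fault. Take $K$ and $|\cdot|_*$ from Lemma 3.1. By continuity there are $\varepsilon\in(0,1/2]$ and $\lambda_1<\lambda$ such that $|A_sX|_*\le\lambda_1|X|_*$ for $|s|\le\delta+4\varepsilon$.

*Observer.* By observability, $\widetilde X=X-\widehat X$ is $O(\bar w)$ at the start of each active phase. During the phase,
$$
r-gu=G(CA\widetilde X+Cd'+w^+),\qquad \widetilde X^+=A\widetilde X+d'-B(r-gu).
$$
Substituting the first equation into the second gives a linear recursion driven only by $d'$ and $w$. Therefore $\|\widetilde X\|$ and $|r-gu|$ are at most $\mathcal C_L\bar w$ on active samples, where $\mathcal C_L$ depends on $L$ but not on $\sigma$.

*Isolation.* Choose
$$
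\sigma=\frac{2\mathcal C_L\bar w}{\varepsilon(1-\delta)^{n+1}} .
$$
We claim that $|\widehat g/g-1|\le\varepsilon$ at time $-1$ and on all active samples. This holds at time $-1$. Suppose that it holds for all estimates made before an active sample $k$. The latest of them is at most $n+1$ samples old, so
$$
\tfrac12(1-\delta)^{n+1}\le g(k)/\widehat g(k-1)\le2^{n+2}. \tag{10}
$$
Since $|\bar u|\ge\sigma$, it follows that $|g(k)u(k)|\ge\mathcal C_L\bar w/\varepsilon$. Thus $|\widehat g(k)/g(k)-1|=|r-gu|/|gu|\le\varepsilon$, which proves the claim.

*State.* Put $s'(k)=g(k)/\widehat g(k-1)-1$. We have $|\bar u-KX|\le2\sigma+\|K\|\mathcal C_L\bar w$, so active samples obey
$$
X^+=A_{s'}X+O(\bar w).
$$
On every active sample except the first of its phase, the claim gives $|s'|\le\delta+4\varepsilon$. On the first, (10) applies. Idle samples obey $X^+=AX+d'$. Over a period starting at time $k$ we therefore have
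$$
|X(k+n+L)|_*\le\mathcal C_0\lambda_1^{L-1}|X(k)|_*+\mathcal C'_L\bar w,
$$
where $\mathcal C_0$ does not depend on $L$. Fix $L$ so that $\mathcal C_0\lambda_1^{L-1}\le\lambda^{n+L}$. Iterating gives (1) at the starts of periods. Within a period the state is at most a constant times its initial norm plus $O(\bar w)$, so (1) holds at all times. ∎

The observer error grows with $L$, but it affects only the coefficient of $\bar w$. This is why the zeros of the plant do not enter the threshold.

**Lemma 4.3 (Process loop).** *Let $b=0$. Suppose that a row $K$, a seminorm $|\cdot|_*$ and constants $\alpha$, $\mathcal C_*$ and $\lambda_0<\lambda<1$ satisfy*
$$
\mathrm e^{\alpha s}|A_sX|_*\le\lambda_0|X|_*\quad(|s|\le\delta),\qquad |cX|\le\mathcal C_*|X|_* . \tag{11}
$$
*Then (5) can be tuned so that*
$$
\big(\mathbb E|X(k)|_*^2\big)^{1/2}\le\mathcal C\,\mathrm e^{2|\alpha|\sup|f_{\rm m}|}\big(\lambda^k\|X(0)\|+\bar w\big).
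$$
*The constant $\mathcal C$ is independent of the admissible signals. It may depend on $\|X(0)\|/\bar w$, but only if $(A,B,C)$ has invariant zeros.*

*Proof.* *Step 1: the observer.* Since $\Pi B=0$,
$$
\widetilde X^+=(\Pi A-HC)\widetilde X+\Pi d-BGw^+-Hw .
$$
If $\Pi Ax=zx$ and $Cx=0$ with $x\ne0$, then $(zI-A)x+B(GCAx)=0$, so $z$ is an invariant zero. Hence $H$ can make $\Pi A-HC$ Schur stable, and nilpotent if there are no invariant zeros.

There are thus a constant $\mathcal C_1$ and a deterministic time $k_0\ge n$ such that
$$
\|\widetilde X(k)\|\le\mathcal C_1\bar w,\qquad |r(k)-e(k)f_{\rm m}(k)|\le\mathcal C_1\bar w\qquad(k\ge k_0).
$$
The constant $\mathcal C_1$ depends only on the plant and $H$. The time $k_0$ may also depend on $\|X(0)\|/\bar w$, and we take $k_0=n$ in the nilpotent case.

*Step 2: tuning.* Fix $\lambda_1\in(\lambda_0,\lambda)$ and a positive $\mathcal C_2\ge\mathrm e^{|\alpha|\delta}\mathcal C_*|B|_*$. Put
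$$
\varepsilon=(\lambda_1-\lambda_0)/\mathcal C_2,\qquad \Lambda=2+2\delta\mathcal C_2/\lambda_1 .
$$
Choose $p>0$ with $\Lambda^8p\le1/2$ and $1+\Lambda^4p\le(\lambda/\lambda_1)^4$. Set $\tau=\mathcal C_1\bar w/\varepsilon$ and $\sigma=\tau/(|\beta|p)$. None of these choices involves $k_0$.

By the saturation, the coefficients of the closed loop are bounded on $[0,k_0]$. On that interval, $\|X(k)\|$ is therefore surely at most a constant, depending on $k_0$, times $\|X(0)\|+\bar w$.

*Step 3: loss of excitation is rare.* Call a time $k\ge0$ a *miss* if $k<k_0$ or $|e(k)|<\tau$. Let $I(k)$ be its indicator and put $S(j,k)=\sum_{i=j}^{k-1}I(i)$. Let $a(k)$ be the number of consecutive misses immediately before $k$.

The delay from $u$ to $e$ is $m$. For $k\ge k_0$, the variable $e(k)$ thus equals $\beta\xi(k-m)$ plus a function of $\xi(0),\dots,\xi(k-m-1)$. These earlier variables also determine all earlier misses. Conditionally on them, a miss at $k$ has probability at most $\tau/(|\beta|\sigma)=p$. For $k_0\le j\le k$ it follows that $\mathbb P\{a(j)\ge k_0+i\}\le p^i$ and
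$$
\mathbb E\,\Lambda^{4S(j,k)}\le(\lambda/\lambda_1)^{4(k-j)},\qquad \mathbb E\,\Lambda^{8a(j)}\le2\Lambda^{8k_0}. \tag{12}
$$

*Step 4: a weighted recursion.* Let $\widetilde f=f_{\rm m}-\widehat f_{\rm m}$. At a time that is not a miss, $|\widetilde f|\le\varepsilon$. Each subsequent miss adds at most $\delta$. If the run of misses before $k$ reaches back to time $0$, then $a(k)=k$ and the saturation gives $|\widetilde f(k-1)|\le2k\delta$. In all cases,
$$
|\widetilde f(k-1)|\le\varepsilon+2\delta a(k).
$$
For $k\ge k_0$ the state satisfies
$$
X(k+1)=A_{s(k)}X(k)+B\widetilde f(k-1)e(k)+O(\bar w).
$$
Put $h(k)=\mathrm e^{\alpha f_{\rm m}(k-1)}$, $\bar h=\sup_kh(k)$ and $Y(k)=h(k)|X(k)|_*$. At a miss, $|e(k)|<\tau$, so (11) gives
$$
Y(k+1)\le\lambda_0Y(k)+\mathcal C_3\bar h\bar w\,(1+a(k))
$$
for a constant $\mathcal C_3$. At any other time we use $|e|\le\mathcal C_*|X|_*+O(\bar w)$ and obtain, after enlarging $\mathcal C_3$,
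$$
Y(k+1)\le\big(\lambda_1+2\delta\mathcal C_2a(k)\big)Y(k)+\mathcal C_3\bar h\bar w\,(1+a(k)).
$$
In the first case $a(k+1)=a(k)+1$, and in the second $a(k+1)=0$. For integers $a\ge0$ we have $\lambda_1+2\delta\mathcal C_2a\le\lambda_1\Lambda^a$ and $1+a\le\Lambda^a$. In both cases, $U(k)=\Lambda^{a(k)}Y(k)$ therefore satisfies
$$
U(k+1)\le\Lambda^{I(k)}\big(\lambda_1U(k)+\mathcal C_3\bar h\bar w\,\Lambda^{2a(k)}\big).
$$
Iterating yields
$$
U(k)\le\lambda_1^{k-k_0}\Lambda^{S(k_0,k)}U(k_0)+\mathcal C_3\bar h\bar w\sum_{j=k_0}^{k-1}\lambda_1^{k-1-j}\Lambda^{S(j,k)+2a(j)} .
$$
By Cauchy–Schwarz and (12), the $j$th term of the sum has $L^2$ norm at most $2^{1/4}\Lambda^{2k_0}\lambda_1^{-1}\lambda^{k-j}$. The first term has $L^2$ norm at most $\lambda^{k-k_0}$ times the sure bound on $U(k_0)$ that follows from Step 2. Summing the geometric series and dividing by $h(k)$ completes the proof. ∎

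### 4.3. Construction of destabilizing faults

**Mean dynamics.** Fix any controller and take $d=w=0$. We may assume that the state has finite second moments along each finite fault history that we construct. Otherwise we freeze the fault, and the controller has already failed. Since $B\ne0$ and $g>0$, the inputs are then integrable as well.

Put $\bar v(k)=\mathbb E[u(k)+f_{\rm m}(k-1)e(k)]$. We have the identity
$$
g(k-1)e(k)=cX(k)+b\big(u(k)+f_{\rm m}(k-1)e(k)\big).
$$
Together with (3), it shows that $x=\mathbb EX$ satisfies
$$
x^+=Ax+B(\bar v+s\bar\eta+f_{\rm a}),\qquad \bar\eta=cx+b\bar v. \tag{13}
$$
The numbers $x(k)$ and $\bar v(k)$ are determined by $X(0)$ and the faults before time $k$. This is true even if the controller observes the state and those faults. We may therefore choose $s(k)$ and $f_{\rm a}(k)$ recursively as functions of $x(k)$ and $\bar v(k)$, and the resulting fault is a deterministic sequence. Since $\|\mathbb EX\|^2\le\mathbb E\|X\|^2$, it suffices to make $x$ unbounded.

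The next inequality is a weighted form of the variance argument behind the uncertainty threshold principle [20]; see also [13].

**Lemma 4.4 (Two-point inequality).** *Let $\lambda$ be as in Lemma 4.1. Let $x_1,x_2$ be the successors of $x$ in (13) for increments $s_1,s_2$ and $f_{\rm a}=0$. For $p_1,p_2>0$ and $Z=p_1+p_2$,*
$$
\lambda^{-2}\sum_ip_iV_\lambda(x_i)\ge ZV_\lambda(x)+D\bar\eta^2,\qquad D=\mathcal M_\lambda^2\frac{p_1p_2}{Z}(s_1-s_2)^2-\sum_ip_i(1+bs_i)^2 . \tag{14}
$$
*In particular, if $\delta\mathcal M_\lambda\ge1$, one of the increments $\pm\delta$ gives $V_\lambda(x^+)\ge\lambda^2V_\lambda(x)$.*

*Proof.* Apply (9) to $v_i=\bar v+s_i\bar\eta$. We have $cx+bv_i=(1+bs_i)\bar\eta$ and
$$
\sum_ip_i(v_i-K_\lambda x)^2\ge\frac{p_1p_2}{Z}(v_1-v_2)^2 .
$$
This proves (14). For $s_{1,2}=\pm\delta$ and $p_{1,2}=(1\mp b\delta)/2$, we get $Z=1$ and $D=(1-b\delta^2)(\delta^2\mathcal M_\lambda^2-1)$. ∎

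**The reduced system.** Suppose that $\nu\ge1$. Write $N=N_{\rm u}N_{\rm s}$, where $N_{\rm s}$ is monic of degree $n-\nu$ and carries the zeros in the closed unit disc. In the coordinates (8), put
$$
\zeta'(k)=N_{\rm s}(\mathfrak q)[\zeta](k-n+\nu).
$$
The vector $[\zeta'(k-\nu),\dots,\zeta'(k-1)]^\intercal$ is a surjective linear function of $X(k)$. The difference $\zeta'(k)-v(k)$ is linear in $X(k)$, and $\eta(k)=N_{\rm u}(\mathfrak q)[\zeta'](k-\nu)$.

With $\zeta'(k)$ as input, this is a controllable system of the form (7), of order $\nu$, with numerator $N_{\rm u}$ and the same $b$. Equation (13) passes to it after a linear function of the full state is added to $\bar v$. It suffices to make the reduced state unbounded.

Let $\bar\lambda>1$ be the smallest modulus of a zero of $N_{\rm u}$, or $\infty$ if there is none. For the reduced system,
$$
V_\lambda\text{ is positive definite}\quad\text{and}\quad\mathcal M_\lambda=\lambda^{-\nu}\mathcal M\qquad(0<\lambda<\bar\lambda). \tag{15}
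$$
For the rest of this subsection, $x$ is the reduced state and $f_{\rm a}=0$.

**Keeping the fault bounded.** If $b=0$, put $t=f_{\rm m}$ and $\rho=\delta$. If $b=1$, put $t=\log g$ and $\rho=\log(1+\delta)$. Every increment $\ell$ of $t$ with $|\ell|\le\rho$ respects (3). Call a norm $|\cdot|$ on $\mathbb R^\nu$ *$(\alpha,\gamma)$-expanding* if, for all $x$ and $\bar v$, some $|\ell|\le\rho$ gives
$$
\mathrm e^{\alpha\ell}|x^+|\ge\gamma|x| .
$$

**Lemma 4.5 (Confinement).** *Let $\gamma>1$, and suppose that an $(\alpha,\gamma)$-expanding norm exists for every $\alpha\in\mathbb R$. Then there is an $R$ with the following property. For every controller and every $x(0)\ne0$, some fault with $|t|\le R$ makes $x$ unbounded.*

*Proof.* We first show that finitely many norms suffice. Consider (14) with $p_1=p_2=1/2$, for the two pairs of increments $\ell\in\{\rho/2,\rho\}$ and $\ell\in\{-\rho/2,-\rho\}$. By (15), a sufficiently small $\lambda$ makes $D\ge0$ for both pairs. Each pair then contains an increment with $V_\lambda(x^+)\ge\lambda^2V_\lambda(x)$. Choose $\bar\alpha>0$ with $\lambda\mathrm e^{\bar\alpha\rho/2}\ge\gamma$. The single norm $V_\lambda^{1/2}$ is $(\alpha,\gamma)$-expanding for all $|\alpha|\ge\bar\alpha$, using only increments that have the sign of $\alpha$.

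An $(\alpha,\gamma)$-expanding norm is also $(\alpha',\sqrt\gamma)$-expanding whenever $2\rho|\alpha-\alpha'|\le\log\gamma$. Finitely many norms therefore cover $[-\bar\alpha,\bar\alpha]$ with factor $\sqrt\gamma$.

These finitely many norms are all equivalent to the Euclidean norm. Hence there is one integer $T$ such that, for every $\alpha$, the fault can force
$$
\log\|x(k+T)\|-\log\|x(k)\|+\alpha\,\Delta t\ge2, \tag{16}
$$
where $\Delta t$ is the change of $t$ over the $T$ samples. For $|\alpha|\ge\bar\alpha$, we use increments that have the sign of $\alpha$.

Let $\theta=(T\rho)^{-2}$ and divide time into blocks of length $T$. At the start of a block, with current fault position $t$, apply (16) with $\alpha=-2\theta t$. Over the block, the quantity
$$
J=\log\|x\|-\theta t^2
$$
increases by at least $2-\theta(\Delta t)^2\ge1$. Thus $\log\|x\|\ge J\to\infty$ along the block boundaries.

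Finally, let $R=\bar\alpha/(2\theta)+T\rho$. If a block starts with $|t|<\bar\alpha/(2\theta)$, then $|t|\le R$ throughout it. Otherwise $t$ moves monotonically towards zero, and possibly past it, by at most $T\rho$. By induction, $|t|\le R$ at all times. ∎

The dichotomy comes from the exponent $\nu-1$ in the next proof.

**Lemma 4.6 (Expansion for every weight).** *Put $\mu=\delta\mathcal M$ if $b=0$, and $\mu=\mathcal M\mathrm e^{-\rho}\sinh\rho$ if $b=1$. The hypothesis of Lemma 4.5 holds in each of the following cases:*

*(a) $\nu\ge2$ and $\mu>1$;*

*(b) $b=0$, $\nu=1$ and $\mu>\kappa$.*

*Proof.* (a) Fix $\gamma\in(1,\bar\lambda)$ with $\gamma^\nu\le\mu$. Given $\alpha$, apply (14) with
$$
\ell_{1,2}=\pm\rho,\qquad p_{1,2}=\tfrac12\mathrm e^{\pm2\alpha\rho},\qquad Z=\cosh(2\alpha\rho)\ge1,\qquad \lambda=\gamma/\sqrt Z<\bar\lambda .
$$
Here $p_1p_2=1/4$ and $(1+bs_i)^2\le\mathrm e^{2b\rho}$. Moreover, $\mathcal M|s_1-s_2|/2=\mathrm e^{b\rho}\mu$. By (15),
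$$
D\ge\mathrm e^{2b\rho}\Big(\frac{\lambda^{-2\nu}\mu^2}{Z}-Z\Big)=\mathrm e^{2b\rho}\big(\gamma^{-2\nu}\mu^2Z^{\nu-1}-Z\big)\ge0,
$$
because $\nu\ge2$. Therefore
$$
\tfrac12\sum_i\mathrm e^{2\alpha\ell_i}V_\lambda(x_i)\ge\lambda^2ZV_\lambda(x)=\gamma^2V_\lambda(x).
$$
One of the two terms is at least their average, so $V_\lambda^{1/2}$ is $(\alpha,\gamma)$-expanding.

(b) The reduced system is the scalar system $x^+=\bar v+s\beta x$, and $|\beta|=\mathcal M$. For $x\ne0$ we have $|x^+|=\mathcal M|s-\chi||x|$ with $\chi=-\bar v/(\beta x)$. By Lemma 3.2, the absolute value is $(\alpha,\mu/\kappa)$-expanding for every $\alpha$. ∎

### 4.4. Proofs of the main theorems

*Proof of Theorem 3.3.* If $\delta\mathcal M<1$, then $\delta\mathcal M_\lambda<1$ for some $\lambda<1$, and Lemma 4.2 applies.

Let $\delta\mathcal M\ge1$. Then $\mathcal M>1$, so $\nu\ge1$. We work with the reduced system and denote its input vector by $B'$. By Lemma 4.4, one of $s=\pm\delta$ gives a successor $x'$ with $V_1(x')\ge V_1(x)$. The average of $V_1(x'\pm\bar wB')$ over the two signs is $V_1(x')+\bar w^2V_1(B')$. A suitable choice of $f_{\rm a}=\pm\bar w$ therefore gives
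$$
V_1(x^+)\ge V_1(x)+\bar w^2V_1(B'),\qquad V_1(B')>0. \tag{17}
$$

Build the fault in rounds $T=1,2,\dots$. Round $T$ consists of $T$ samples with $s=-\delta$ and $f_{\rm a}=0$, followed by $T$ samples satisfying (17). Since $(1-\delta)^T(1+\delta)^j\le1$ for $j\le T$, we have $0<g\le1$ at all times. At the end of round $T$ we have $V_1(x)\ge T\bar w^2V_1(B')$. Hence $x$ is unbounded. ∎

*Proof of Proposition 3.4.* The hypothesis gives $(1+\delta)^2>1+2\delta\ge\mathcal M/(\mathcal M-2)$. Therefore
$$
\mu=\tfrac12\mathcal M\big(1-(1+\delta)^{-2}\big)>1 .
$$
Apply Lemmas 4.6(a) and 4.5, starting from a state whose reduced part is nonzero. ∎

*Proof of Theorem 3.5.* Suppose that $\delta\mathcal M<1$. For some $\lambda<1$, Lemma 3.1 gives (11) with a norm and $\alpha=0$. By Lemma 4.3, $\delta$ is tolerable. Thus $\delta^\star\ge1/\mathcal M$ in all three cases.

In case (b), we have $m=1$, $\beta=cB$ and $\mathcal M=|\beta|$, and all zeros of $N$ lie in the open unit disc. Suppose that $\delta\mathcal M<\kappa$. The gain (6) gives
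$$
cA_s=\beta(s-\chi)c .
$$
By Lemma 3.2, condition (11) holds with $|X|_*=|cX|$, $\alpha=1/\delta$ and $\lambda_0=\delta\mathcal M/\kappa<1$. Since $f_{\rm m}$ is bounded, Lemma 4.3 shows that $cX$ is bounded in mean square. Eliminating the total input from (2) gives
$$
X^+=(A-B\beta^{-1}cA)X+B\beta^{-1}cX^++(I-B\beta^{-1}c)d .
$$
By (8), the matrix $A-B\beta^{-1}cA$ has characteristic polynomial $\mathfrak qN(\mathfrak q)/\beta$, so it is Schur stable. Hence $X$ is bounded in mean square, and $\delta^\star\ge\kappa/\mathcal M$.

For the converse, Lemmas 4.6 and 4.5 give a destabilizing fault with $|f_{\rm m}|\le R$ whenever $\nu\ge2$ and $\delta\mathcal M>1$, or $\nu=1$ and $\delta\mathcal M>\kappa$. The number $R$ does not depend on the controller. This proves all the upper bounds and the last assertion. ∎

*Proof of Theorem 3.6.* For $b=1$, part (a) is Lemma 4.2. For $b=0$, it follows from Lemmas 3.1 and 4.3 with $\alpha=0$.

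For (b), choose $\lambda_1>\lambda$, different from every $|z_i|$, with $\delta\mathcal M_{\lambda_1}>1$. We work with the full system. Setting $X=0$ and $v=1$ in (9) gives
$$
V_{\lambda_1}(B)=\lambda_1^2(\mathcal M_{\lambda_1}^2-b)>0,
$$
because $\mathcal M_{\lambda_1}>1/\delta>b$.

Take $X(0)=\varrho B$ with $\varrho>0$, and fix $k$. Choose the first $k$ increments by Lemma 4.4 and then freeze the fault. The fault is admissible, and
$$
V_{\lambda_1}(\mathbb EX(k))\ge\lambda_1^{2k}\varrho^2V_{\lambda_1}(B).
$$
If (1) held, dividing by $\varrho^2$ and letting $\varrho\to\infty$ would bound $(\lambda_1/\lambda)^{2k}$ uniformly in $k$. This is impossible. ∎

## 5. Case Studies

The values below follow from the theorems by direct calculation.

### 5.1. A first-order plant

Consider $y^+=u+f_{\rm a}+f_{\rm m}y$. Here $\mathcal M=1$ and $\nu=1$, so $\delta^\star=1.3211\ldots$.

To see the mechanism, take $\delta=1.3$ and $f_{\rm a}=0$, and suppose that the previous fault is known. Exact compensation, $u(k)=-f_{\rm m}(k-1)y(k)$, gives $y^+=sy$. A fault alternating between $0$ and $1.3$ then multiplies $|y|$ by $1.69$ every two samples.

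The biased law gives $y^+=(s-\chi)y$. For the same fault, its gain over two samples is $\omega(2-\omega)\delta^2\approx0.81$. For an arbitrary admissible fault, Lemma 3.2 gives
$$
|y(k)|\le\mathrm e^{-f_{\rm m}(k-1)/\delta}\,(0.985)^k\,|y(0)| .
$$
Cancelling a perfect estimate of the latest fault thus fails, while cancelling a biased one succeeds.

### 5.2. A positioning servo

Let position and speed both be measured, with $h>0$ and
$$
X_1^+=X_1+hX_2,\qquad X_2^+=X_2+h\,(u+f_{\rm a}+ef_{\rm m}).
$$
Writing $z_1=1-\varphi h$, Theorem 3.5 gives the following critical rates.

| Regressor $e$ | $N(\mathfrak q)$ | $\nu$ | $\delta^\star$ |
|---|---|---|---|
| $y_1$ | $h^2$ | 2 | $1/h^2$ |
| $\varphi y_1+y_2$, with $\lvert z_1\rvert<1$ | $h(\mathfrak q-z_1)$ | 1 | $\kappa/h$ |
| $\varphi y_1+y_2$, with $\lvert z_1\rvert>1$ | $h(\mathfrak q-z_1)$ | 2 | $1/(h\lvert z_1\rvert)$ |

The critical rate is discontinuous in the plant data. It jumps by the factor $\kappa$ when the zero crosses the unit circle.

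### 5.3. An actuator fault near a pole–zero cancellation

Take $e=u$ and the transfer function
$$
\frac{\mathfrak q-z_0}{\mathfrak q(\mathfrak q-p_0)},\qquad p_0>1,\quad z_0\notin\{0,p_0\}.
$$
As $z_0\to p_0$, the best gain margin of linear time-invariant feedback tends to one [21]. By Theorem 3.3, the tolerable relative drifts are exactly $\delta<1/p_0$ for every such $z_0$. The location of the zero affects the probing level and the constant in (1), but not the threshold.

## 6. Conclusion and Future Directions

Under Assumption 2.1, the drift that feedback can tolerate in the presence of inseparable faults is governed by the Mahler measure of the regressor channel. Probing removes the effect of the additive fault and the noise on the threshold. For process faults, boundedness raises the threshold by the factor $\exp W(1/\mathrm e)$ when the channel is strictly minimum phase with unit delay, and leaves it unchanged when $\nu\ge2$.

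Several cases remain open. For process faults we have not decided the rate $\delta=\delta^\star$ itself, the exact value in Theorem 3.5(c), or whether randomization is necessary. For actuators whose effectiveness stays away from zero, we have bounds but no exact value. Plants with $CB=0$, nonlinear regressors and several multiplicative faults are not covered. Finally, the constants in (1) have not been optimized and can be very large near the threshold.
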